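# Exact $\ell_\infty$ Robustness of Uncertain Linear Feedback Systems against Slow and Infrequent Time-Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stable, strictly causal, linear time-invariant MIMO system is considered in feedback with a structured linear uncertainty. The uncertainty has bounded peak-to-peak gain and unrestricted memory, and its time-variation averages at most $d$ over every $N$ consecutive steps. For all $d>0$ and $N$, a necessary and sufficient condition for robust $\ell_\infty$-stability is derived, together with the exact worst-case gain. For scalar diagonal blocks, some positive rate is tolerated if and only if Safonov's frequency-wise Perron root test holds. As $Nd\to\infty$, the margin falls to that for arbitrarily fast variation. For a single loop with a non-degenerate resonance peak, scaled to a small gain margin $\eta$, the largest tolerable rate has exact order $\min\{\eta^{3/2},\eta/N\}$.

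## I. Introduction

A time-varying feedback loop is commonly analyzed through the time-invariant loops obtained by freezing it at each instant. If these are stable and the loop changes slowly enough, one expects stability. Desoer [1] proved this for state-space models. Zames and Wang [2] gave an input-output version with an explicit rate bound, and related $\ell_\infty$ results appear in [3], [4]. Solo [5] allowed some frozen loops to be unstable. Sung, Patil, and Safonov [6] replaced the worst-case rate of [2] by an average over $N$ steps, so as to admit infrequent large changes, and asked how much time-variation a loop can tolerate. All of these conditions are sufficient only. They bound the tolerable rate from below but do not locate it.

For norm-bounded uncertainty, exact conditions are known at the extremes of the rate. In $\ell_2$, constant scalings are exact for arbitrarily fast variation [7], [8], and Poolla and Tikku [9] proved that frequency-dependent scalings are exact for arbitrarily slow variation. Sufficient conditions for intermediate rates are given in [10]. In $\ell_\infty$, the setting of [6], Dahleh and Ohta [11] and Khammash and Pearson [12], [13] solved the arbitrarily fast case. Their test uses the spectral radius of a matrix of $\ell_1$ norms. It remains the one used in recent work such as [14], and it takes no account of a rate bound. We know of no exact $\ell_\infty$ condition for rate-bounded dynamic uncertainty, even in the slow limit.

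The present paper supplies such a condition for every rate $d>0$ and every width $N$. The nominal system is linear and time-invariant. The uncertainty is linear, with independent blocks and unrestricted memory. The main idea is to decompose a slowly varying operator into small taps that are switched on and off abruptly. The results are as follows.

1. Robust stability is equivalent to $r(d,N)<1$ for an explicitly defined growth rate $r(d,N)$, and the same recursion gives the worst-case gain (Theorem 1). For finite impulse responses, linear programs determine $r(d,N)$ to any prescribed accuracy (Theorem 2).
2. For scalar diagonal blocks, $r(d,N)$ tends as $Nd\to0$ to the peak Perron root of the matrix of frequency-response magnitudes. Safonov [15] introduced this quantity as a sufficient test. It turns out to be the exact $\ell_\infty$ counterpart of the Poolla–Tikku condition. As $Nd\to\infty$, $r(d,N)$ tends to the Khammash–Pearson value (Theorem 3).
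3. For a single loop with a non-degenerate resonance, the loss of margin has exact order $\min\{1,d^{2/3}+Nd\}$ (Theorem 4).

Sections II and III contain the preliminaries and the problem. Section IV states the main results, and Section V compares them with [2] and [6]. Section VI derives the tolerable plant time-variation rate. Two examples are given in Section VII and conclusions in Section VIII. The longer proofs are in the appendices.

## II. Preliminaries

Time is discrete. A *signal* is a map $x:\mathbb Z\to\mathbb R^n$ that vanishes at all sufficiently negative times. We write $\|x\|_\infty=\sup_{i,t}|x_i(t)|$ and $(\mathcal Tx)(t)=x(t-1)$.

The space of real summable sequences on $\mathbb Z$ is $\ell_1$, with convolution $*$ and unit pulse $\delta$. We put $\hat h(\omega)=\sum_th(t)e^{-\mathrm i\omega t}$ and $\langle h,y\rangle=\sum_th(t)y(t)$. An *interval* $I$ is a finite non-empty set of consecutive integers. Its indicator is $1_I$, and $1_If$ is a pointwise product.

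**Definition 1** (*Nominal System*): The nominal system is $(Mz)_i=\sum_{j=1}^nm_{ij}*z_j$, where $m_{ij}\in\ell_1$ and $m_{ij}(t)=0$ for $t\le0$. We set $a_{ij}(t)\triangleq m_{ij}(-t)$. □

**Definition 2** (*Structured Uncertainty and Snapshots*): Fix non-empty sets $J_1,\dots,J_n\subseteq\{1,\dots,n\}$. A structured uncertainty is an operator
$$(\Delta x)_j(t)=\sum_{l\in J_j}\sum_{\tau\ge0}g_t(j,l,\tau)\,x_l(t-\tau).$$
The array $g_t$ is its *frozen-time snapshot*, with norm $\|g_t\|=\max_j\sum_{l,\tau}|g_t(j,l,\tau)|$. The *diagonal* structure is $J_j=\{j\}$. □

**Definition 3** (*Bounded $N$-Width Average Variation Rate*): For $d>0$ and an integer $N\ge1$, the class $\mathcal D(d,N)$ consists of all $\Delta$ such that
$$\|g_t\|\le1,\qquad \frac1N\sum_{s=t-N+1}^t\|g_s-g_{s-1}\|\le d,\qquad\forall t\in\mathbb Z.$$
□

**Remark 1:** This is the rate of [6, Definition 9], with the maximum norm on vectors in place of the Euclidean norm. The case $N=1$ corresponds to [2]. Full MIMO blocks are obtained by a suitable choice of the sets $J_j$. □

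**Definition 4** (*Packing*): A packing is a family of weights $\lambda(j,l,I)\ge0$, finitely many of them non-zero, where $l\in J_j$ and $I$ is an interval. It must satisfy, for all $j$ and $t$,
$$\sum_{l,\,I\ni t}\lambda(j,l,I)\le1,\qquad \sum_{s=t-N+1}^t\operatorname{cut}(s)\le Nd,\tag{1}$$
where
$$\operatorname{cut}(s)\triangleq\max_j\sum_{l,I}\lambda(j,l,I)\,|1_I(s)-1_I(s-1)|.$$
The first sum in (1) is the *load*. A *packing on an interval $W$* uses only intervals $I\subseteq W$, and $\operatorname{cut}(s)$ is counted only when both $s-1$ and $s$ lie in $W$. □

One may think of $\lambda(j,l,I)$ as the size of a tap from input $l$ to output $j$ that is on during $I$.

**Definition 5** (*Packing Operator*): Let $\mathcal P$ be the set of $n$-tuples $p=(p_i)$ of continuous shift-invariant seminorms on $\ell_1$, ordered pointwise. For $\xi\in\mathbb R^n_+$ let $\xi\nu\triangleq(\xi_i\|\cdot\|_1)_i$, and let $\nu$ be the tuple with all $\xi_i=1$. Define
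$$(\mathcal Lp)_i(h)\triangleq\sup_{\text{packings }\lambda}\ \sum_{j,l,I}\lambda(j,l,I)\;p_l\big(1_I(a_{ij}*h)\big).\tag{2}$$
□

Every $p\in\mathcal P$ satisfies $p_i(b*h)\le\|b\|_1p_i(h)$, and in particular $p\le p(\delta)\nu$. By the load constraint, $\mathcal L$ maps $\mathcal P$ into itself. It is monotone, positively homogeneous, and countably subadditive.

**Lemma 1:** Let $V_W$ be the maximum of the sum in (2) over packings on $W$, which is a finite linear program. Then
$$|V_W-(\mathcal Lp)_i(h)|\le\max_lp_l(\delta)\sum_j\sum_{t\notin W}|(a_{ij}*h)(t)|.$$

*Proof:* See Appendix A. ■

Putting unit weight on $I=W$ and letting $W$ increase to $\mathbb Z$ gives
$$(\mathcal Lp)_i(h)\ge(\mathcal L_0p)_i(h)\triangleq\sum_j\max_{l\in J_j}p_l(a_{ij}*h).\tag{3}$$
For $p=\xi\nu$, the load constraint shows that equality holds in (3).

**Definition 6** (*Growth Rate*): Let $\Lambda_k=\max_i(\mathcal L^k\nu)_i(\delta)$. Since $\mathcal L^k\nu\le\Lambda_k\nu$, this sequence is submultiplicative. Define
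$$r=r(d,N)\triangleq\lim_{k\to\infty}\Lambda_k^{1/k}=\inf_{k\ge1}\Lambda_k^{1/k}.$$
□

The next lemma is the extremal-norm construction of Rota and Strang [16], applied to $\mathcal L$.

**Lemma 2:** (i) If $p\in\mathcal P$, $p\ge\nu$, and $\mathcal Lp\le\gamma p$, then $r\le\gamma$. (ii) If $\gamma>r$, then some $p\in\mathcal P$ satisfies $\nu+\gamma^{-1}\mathcal Lp\le p$.

*Proof:* In (i), $\mathcal L^k\nu\le\gamma^kp$. In (ii), take $p=\sum_{k\ge0}\gamma^{-k}\mathcal L^k\nu$. ■

## III. Problem Formulation

Consider the feedback system
$$\Sigma:\qquad x=M\Delta x+u.$$
Because $M$ is strictly causal, each signal $u$ determines a unique signal $x$. We call $\Sigma$ *robustly stable over* $\mathcal D(d,N)$ if $x$ is bounded for every $\Delta\in\mathcal D(d,N)$ and every bounded $u$. The *worst-case gain* is
$$\Gamma\triangleq\sup\{\|x\|_\infty:\ \Delta\in\mathcal D(d,N),\ \|u\|_\infty\le1\}.$$

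**Problem 1:** Given $M$, the structure, $d$, and $N$, find a necessary and sufficient condition for robust stability, and find $\Gamma$. □

**Remark 2:** The fading-memory norms of [2], [6] are included. Suppose that snapshots carry the weight $\sigma^\tau$, that stability of the same degree $\sigma\ge1$ is required, and that $\sum_t\sigma^t|m_{ij}(t)|<\infty$. The substitution $x(t)\mapsto\sigma^tx(t)$ gives Problem 1 for the impulse responses $\sigma^tm_{ij}(t)$. □

## IV. Main Results

The first theorem solves Problem 1.

**Theorem 1:** Let $d>0$ and $N\ge1$. The following are equivalent.

(i) $\Sigma$ is robustly stable over $\mathcal D(d,N)$.

(ii) $\Gamma<\infty$.

(iii) $r(d,N)<1$.

(iv) Some $p\in\mathcal P$ satisfies $\nu+\mathcal Lp\le p$.

Moreover, with $q^0=\nu$ and $q^{k+1}=\nu+\mathcal Lq^k$,
$$\Gamma=\sup_k\max_iq_i^k(\delta).\tag{4}$$

*Proof:* See Appendix B. ■

**Remark 3:** Multiplying $M$ by $\alpha>0$ multiplies $r$ by $\alpha$. Hence $1/r(d,N)$ is the exact stability margin. □

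Although $r$ is defined by a limit, finitely many steps bound it from both sides. For $k\ge1$, define
$$F_k(\xi)_i\triangleq(\mathcal L^k(\xi\nu))_i(\delta),\qquad \rho_k\triangleq\inf_{\xi>0}\max_i\frac{F_k(\xi)_i}{\xi_i}.$$

**Theorem 2:** Let $\theta=\min\{1,d/2\}$. Then, for every $k\ge1$,
$$\theta^{1/k}\rho_k^{1/k}\le r(d,N)\le\rho_k^{1/k}.\tag{5}$$
If all $m_{ij}$ are supported in $[1,L]$, then for each $\gamma$ the condition "$F_k(\xi)\le\gamma\xi$ for some $\xi\ge1$" is a linear feasibility problem with $(2nkL)^{O(k)}$ variables and constraints.

*Proof:* See Appendix C. ■

The relative error in (5) does not depend on $M$, $n$, or $N$. For fixed $d$ and fixed accuracy, the linear programs have size polynomial in $n$ and $L$.

We next evaluate $r$ at the two ends of its range. For a non-negative matrix $A$, let
$$\varrho(A)\triangleq\inf_{\xi>0}\max_i\ \frac1{\xi_i}\sum_jA_{ij}\max_{l\in J_j}\xi_l.$$
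For the diagonal structure this is the Perron root of $A$, by the Collatz–Wielandt formula. Define
$$r_{\rm slow}\triangleq\sup_\omega\varrho\big([\,|\hat m_{ij}(\omega)|\,]\big),\qquad r_{\rm fast}\triangleq\varrho\big([\,\|m_{ij}\|_1]\big).$$
By the equality case of (3), $r_{\rm fast}=\rho_1$. For $d\ge2$ the rate bound is void, and (5) recovers the Khammash–Pearson condition $r_{\rm fast}<1$.

**Theorem 3:**

(i) For all $d$ and $N$, $r_{\rm slow}\le r(d,N)\le r_{\rm fast}$.

(ii) As $Nd\to0$, $r(d,N)\to r_{\rm slow}$.

(iii) As $Nd\to\infty$, $r(d,N)\to r_{\rm fast}$. If all $m_{ij}$ are supported in $[1,L]$, equality holds once $Nd\ge2L$.

*Proof:* See Appendix D. ■

**Corollary 1:** Fix $N$. The system $\Sigma$ is robustly stable over $\mathcal D(d,N)$ for some $d>0$ if and only if $r_{\rm slow}<1$. For the diagonal structure, this means that the Perron root of $[\,|\hat m_{ij}(\omega)|\,]$ is less than one at every frequency.

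*Proof:* Combine Theorems 1 and 3. The Perron root is continuous in $\omega$, so its supremum is attained. ■

**Remark 4:** For $n=1$ the condition is $\max_\omega|\hat m(\omega)|<1$. Thus the $H_\infty$ norm governs slow variation, even though signals and uncertainty are measured by their peaks. On the other hand, if $r_{\rm fast}>1$, then every positive average rate can destabilize the loop once the averaging width is large enough. □

For a single loop with a resonance, the transition between the two limits can be found up to constants.

**Definition 7** (*Non-Degenerate Resonance*): Let $n=1$ and $\mu\triangleq\max_\omega|\hat m(\omega)|$. The system $M$ has a non-degenerate resonance if

- $\sum_tt^3|m(t)|<\infty$;
- on $[0,\pi]$, the value $\mu$ is attained only at one frequency $\omega_0$, and $0<\omega_0<\pi$;
- $-\tfrac12(\ln\hat m)''(\omega_0)$ has positive real part and non-zero imaginary part.

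The last condition says that both the gain and the phase have non-zero curvature at the peak. □

**Theorem 4:** If $M$ has a non-degenerate resonance, there are constants $c,C>0$, depending only on $M$, such that for all $d>0$ and $N\ge1$,
$$c\min\{1,\,d^{2/3}+Nd\}\le\ln\frac{r(d,N)}{\mu}\le C\min\{1,\,d^{2/3}+Nd\}.\tag{6}$$

*Proof:* See Appendix E. ■

## V. Comparison with [2] and [6]

The average rate of the loop function certified by [6, Corollary 3] is
$$\Big(\frac{\sigma_0}{\sigma}\Big)^{1-N}\frac{\rho\,e\ln(\sigma_0/\sigma)}{\sup_t\|l_t\|_{\sigma_0\infty}},\tag{7}$$
where $\rho<1$ and $l_t$ is the frozen closed loop. The case $N=1$ is the bound of [2]. Both need the frozen loops to have a degree of stability $\sigma_0$ larger than the weight $\sigma$ in which variation is measured.

A norm ball of dynamic uncertainty has no such reserve. For $n=1$ and $M\ne0$, the unit-norm delay $\Delta=\sigma^{-\tau}\mathcal T^\tau$ makes $\|l_t\|_{\sigma_0\infty}$ at least a constant times $(\sigma_0/\sigma)^\tau$. Hence (7) gives no positive rate valid for the whole ball. Corollary 1 says exactly when such a rate exists, and Theorem 1 determines it. Example 1 below shows that the reserve cannot simply be omitted from frozen-time theorems.

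The conditions of [6] also address non-linear loop functions and temporarily destabilizing snapshots, which are not treated here. For a norm ball of non-linear uncertainty a rate bound does not help, since time-invariant non-linear perturbations already attain the arbitrarily fast margin [11], [12].

## VI. Bound on Plant Time-Variation Rate

Consider a SISO plant $(1+\Delta W_0)P_0$ in negative feedback with a controller $K$. Here $P_0$, $W_0$, and $K$ are rational and time-invariant, $P_0$ is strictly causal, $W_0$ is stable, and $K$ stabilizes $P_0$. The loop seen by $\Delta$ is $\Sigma$, with nominal system $-W_0P_0K/(1+P_0K)$. If its peak gain is $1-\eta$ with $\eta>0$, every frozen plant is stabilized. The following result converts this margin into a rate.

**Corollary 2:** Let $M$ have a non-degenerate resonance. Let $d^*(\eta,N)$ be the supremum of the rates $d$ for which the loop with nominal system $(1-\eta)M/\mu$ is robustly stable over $\mathcal D(d,N)$. There are $c',C',\eta_0>0$, depending only on $M$, such that for $0<\eta<\eta_0$ and all $N$,
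$$c'\min\Big\{\eta^{3/2},\frac\eta N\Big\}\le d^*(\eta,N)\le C'\min\Big\{\eta^{3/2},\frac\eta N\Big\}.$$

*Proof:* By Theorem 1, robust stability is equivalent to $\ln(r/\mu)<-\ln(1-\eta)$. For $\eta\le1/2$ the right side lies in $[\eta,2\eta]$. By (6), the inequality $d^{2/3}+Nd<\eta/C$ is sufficient. If also $2\eta<c$, then $d^{2/3}+Nd<2\eta/c$ is necessary. ■

Thus averaging over as many as $\eta^{-1/2}$ steps changes the tolerable rate only by a constant factor. For larger widths, the total variation in a window must be $O(\eta)$.

## VII. Examples

***Example 1:*** Let $n=2$ with the diagonal structure, and let
$$M=\alpha U\mathcal T,\qquad U=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad \frac1{\sqrt2}\le\alpha<1.$$
For a time-invariant $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ of gain at most one,
$$(M\Delta)^k=\alpha^k\mathcal T^k\sum_{j=0}^kC_{kj}\Delta_1^j\Delta_2^{k-j}.$$
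The matrices $C_{kj}$ are Fourier coefficients of the unitary function $(U\operatorname{diag}(e^{\mathrm i\omega},1))^k$, so their absolute row sums are at most $\sqrt2$. Every frozen loop therefore has gain at most $\sqrt2/(1-\alpha)^2$.

However, $r_{\rm slow}=\sqrt2\alpha\ge1$. For every $d>0$, some $\Delta\in\mathcal D(d,1)$ destabilizes the loop.

***Example 2:*** Let $M=\alpha(\mathcal T+\mathcal T^2-\mathcal T^3)$ with $\alpha>0$, so that $\hat m=\alpha e^{-2\mathrm i\omega}(1+2\mathrm i\sin\omega)$. Then $r_{\rm slow}=\sqrt5\alpha$ and $r_{\rm fast}=3\alpha$. At $\omega_0=\pi/2$ we have $-\frac12(\ln\hat m)''=(2+\mathrm i)/5$, so Corollary 2 applies. For $1/3\le\alpha<1/\sqrt5$, the loop tolerates slow variation, but it is not robustly stable for any $d$ and $N$ with $Nd\ge6$.

For $N=1$ and $d\le2$, the level $k=2$ of Theorem 2 can be solved by hand. The window has three points. In units of $\alpha^2$, a singleton has value $3$, a pair has value $4$, and the whole window has value $7$.

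Weight $d/2$ on each singleton and $1-d/2$ on the window gives $7+d$. The dual prices $\frac52,2,\frac52$ on the loads and $\frac12$ on each cut show that this is optimal. Hence $r(d,1)\le\alpha\sqrt{7+d}$, which improves on the small-gain theorem for every $d<2$.

## VIII. Conclusion

For a linear time-invariant system with structured linear dynamic uncertainty, the $\ell_\infty$ stability margin and the worst-case gain have been determined at every positive average variation rate and every averaging width. For scalar diagonal blocks, the margin moves from that of Safonov's Perron test to that of the Khammash–Pearson test as the variation allowed in a window grows. For a single loop with a non-degenerate resonance, the tolerable rate has order $\min\{\eta^{3/2},\eta/N\}$.

Necessity uses the unrestricted memory and the independence of the blocks. For memoryless or repeated blocks the condition is only sufficient. The order law (6) has been proved only under Definition 7.

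## Appendix A: Proof of Lemma 1

Intersecting every interval of a packing with $W$ gives a packing on $W$. We show that every packing on $W=[t_1,t_2]$ arises in this way.

Take an integer $R\ge1/d$ and split each weight into $R$ equal parts. In part $s\in\{1,\dots,R\}$, move a left endpoint equal to $t_1$ to $t_1-N-s$, and a right endpoint equal to $t_2$ to $t_2+N+s$. Loads remain at most one, and the cuts inside $W$ are unchanged. Each new cut is at most $1/R\le d$, and no $N$ consecutive times contain both an old and a new cut. Hence (1) holds.

With $f_j=a_{ij}*h$, the sums in (2) for a packing and for its intersection with $W$ differ by at most $\sum\lambda(j,l,I)\,p_l(\delta)\|1_{I\setminus W}f_j\|_1$. The load constraint gives the stated bound. ■

## Appendix B: Proof of Theorem 1

*Step 1: Upper bound.* Say that $p\in\mathcal P$ *dominates* a bounded signal $x$ if $|\langle h,x_l\rangle|\le p_l(h)$ for all $l$ and all $h\in\ell_1$. We claim that $\mathcal Lp$ then dominates $M\Delta x$ for every $\Delta\in\mathcal D(d,N)$.

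Fix $i$, $h$, and an interval $W$, and put $f_j=a_{ij}*h$. Then
$$\langle h,(M\Delta x)_i\rangle=\sum_j\langle f_j,(\Delta x)_j\rangle.$$

For each $(j,l,\tau)$, decompose the function $\phi(t)=g_t(j,l,\tau)$ on $W$ by level sets. Let $\pi_I^{\pm}$ be the measure of the set of $s>0$ for which $I$ is a maximal interval of $\{t\in W:\pm\phi(t)>s\}$. At most one of $\pi_I^+$ and $\pi_I^-$ is non-zero. With $\pi_I=\pi_I^+-\pi_I^-$, the discrete coarea formula gives, on $W$,
$$\phi=\sum_I\pi_I1_I,\qquad|\phi|=\sum_I|\pi_I|1_I,$$
$$|\phi(t)-\phi(t-1)|=\sum_I|\pi_I|\,|1_I(t)-1_I(t-1)|\qquad(t-1,\,t\in W).$$

By Definition 3, $\lambda(j,l,I)=\sum_\tau|\pi_I(j,l,\tau)|$ is a packing on $W$. Since $p$ is shift-invariant,
$$\Big|\sum_j\langle1_Wf_j,(\Delta x)_j\rangle\Big|=\Big|\sum_{j,l,\tau,I}\pi_I(j,l,\tau)\langle1_If_j,\mathcal T^\tau x_l\rangle\Big|\le\sum_{j,l,I}\lambda(j,l,I)\,p_l(1_If_j)\le V_W.$$
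Letting $W$ increase to $\mathbb Z$ and using Lemma 1 proves the claim.

Now let $\|u\|_\infty\le1$, $x^0=u$, and $x^{k+1}=u+M\Delta x^k$. By induction, $q^k$ dominates $x^k$. By strict causality, for each $t$ we have $x^k(t)=x(t)$ for large $k$. Thus
$$\Gamma\le\sup_k\max_iq_i^k(\delta).\tag{8}$$

*Step 2: Episodes.* For the converse, the uncertainty replays signals produced earlier. This use of long memory goes back to [11], [12]. Here the replayed pieces are superposed according to a packing.

An *episode* is a pair $(\Delta,x)$ such that

- $\Delta\in\mathcal D(d,N)$ has finitely many non-zero coefficients;
- $x$ is finitely supported;
- the *residual* $x-M\Delta x$ has norm less than one.

Its *span* is an interval containing the support of $x$ and all times $t$ and $t-\tau$ with $g_t(j,l,\tau)\ne0$. The residual vanishes before the span and tends to zero after it. Time shifts of an episode are episodes, and so is $(\Delta,-x)$.

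If episodes $(\Delta^s,x^s)$ have spans more than $N+1$ apart, then $\sum_s\Delta^s\in\mathcal D(d,N)$. Each $\Delta^s$ reads only its own span, so the residual of the summed pair is the sum of the residuals.

Let $\Gamma'\le\Gamma$ be the supremum of $\|x\|_\infty$ over episodes. Suppose $\Gamma'=\infty$, and choose episodes with $\|x^s\|_\infty\ge s$ for $s\ge1$. Place them in order, separated as above, starting episode $s+1$ after the residual of episode $s$ has fallen permanently below $2^{-s}$. Their sum is a single $\Delta\in\mathcal D(d,N)$ with an input $\|u\|_\infty\le2$ and an unbounded $x$. So (i) fails and $\Gamma=\infty$, and (4) follows from (8).

*Step 3: Lower bound.* Suppose $\Gamma'<\infty$. Let $Q_i(h)$ be the supremum of $\langle h,x_i\rangle$ over episodes. Then $Q\in\mathcal P$ and $Q_i(\delta)\le\Gamma'$. We prove
$$\nu+\mathcal LQ\le Q.\tag{9}$$

By continuity it suffices to consider finitely supported $h$. Fix $i$, a packing $\lambda$, and $\epsilon\in(0,1)$, and put $f_j=a_{ij}*h$. For each of the finitely many triples $s=(j,l,I)$ with $\lambda(s)>0$, choose an episode $(\Delta^s,x^s)$ with
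$$\langle1_If_j,x^s_l\rangle\ge(1-\epsilon)Q_l(1_If_j).$$
Define the finitely supported signal $z$ by $z_j=\sum_{l,I}\lambda(j,l,I)1_Ix_l^{(j,l,I)}$.

Take an interval that contains the support of $h$ and outside which all entries of $Mz$ are at most $1/2$ in modulus. Truncate $Mz$ to this interval, add $(1-\epsilon)\operatorname{sgn}h$ in channel $i$, and call the result $y$. Then $y-Mz$ has norm less than one and tends to zero at $\pm\infty$.

Move episode $s$ earlier by $\tau_s$ steps, obtaining $(\tilde\Delta^s,\tilde x^s)$, where the $\tau_s>0$ are distinct. Let $\Delta'$ have the coefficients
$$g_t(j,l,\tau_s)=\lambda(s)1_I(t),\qquad s=(j,l,I),$$
and no others. By (1), $\Delta'\in\mathcal D(d,N)$. Set
$$\Delta=\Delta'+\sum_s\tilde\Delta^s,\qquad x=y+\sum_s\tilde x^s.$$

Choose the $\tau_s$ and their mutual differences large. Then $\Delta\in\mathcal D(d,N)$, $\Delta'x=z$, $\tilde\Delta^sx=\tilde\Delta^s\tilde x^s$, and $x=y$ on the support of $h$. The residual of $(\Delta,x)$ is $y-Mz$ plus the shifted residuals. These finitely many sequences each have norm less than one and vanish at $\pm\infty$, so their sum has norm less than one when they are far enough apart.

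Hence $(\Delta,x)$ is an episode, and
$$Q_i(h)\ge\langle h,y_i\rangle=(1-\epsilon)\|h\|_1+\sum_j\langle f_j,z_j\rangle\ge(1-\epsilon)\Big[\|h\|_1+\sum_{j,l,I}\lambda(j,l,I)Q_l(1_If_j)\Big].$$
This proves (9). It follows that $q^k\le Q$ for all $k$, which with (8) gives (4).

*Step 4: Equivalences.* By Steps 2 and 3, (i) implies (iv). If (iv) holds, then $q^k\le p$, so (ii) follows from (8). Clearly (ii) implies (i).

Lemma 2(ii) with $\gamma=1$ shows that (iii) implies (iv). Conversely, (iv) and $p\le C\nu$ give $\mathcal Lp\le(1-1/C)p$, and Lemma 2(i) gives (iii). ■

## Appendix C: Proof of Theorem 2

If $\xi>0$ and $F_k(\xi)\le\gamma\xi$, then $\mathcal L^k(\xi\nu)\le\gamma\,\xi\nu$. Iterating gives $r^k\le\gamma$. Hence $r^k\le\rho_k$.

Now let $\gamma>r$, take $p$ from Lemma 2(ii), and put $\xi=p(\delta)\ge1$. Let $l_j$ maximize $\xi_l$ over $J_j$. Give weight $\theta$ to $(j,l_j,\{t\})$ for every $j$ and every $t$ in a long interval. This is a packing, since each cut is at most $2\theta\le d$. Letting the interval grow,
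$$(\mathcal Lp)_i(h)\ge\theta\sum_j\xi_{l_j}\|a_{ij}*h\|_1=\theta\,(\mathcal L(\xi\nu))_i(h).$$
Therefore $\gamma^kp\ge\mathcal L^kp\ge\theta\mathcal L^k(\xi\nu)$. Evaluating at $\delta$ gives $\theta\rho_k\le\gamma^k$, and (5) follows.

For finite impulse responses, unfold $F_k(\xi)_i$ into a tree of depth $k$ by (2). At every node, the sequences $a_{ij}*h$ are supported in a common interval $W$ of length at most $kL$. By Lemma 1, the value of the node is that of a linear program over packings on $W$. Its objective coefficients are the values of at most $n^2(kL)^2$ children. Its size is polynomial in $nkL$, since windows of width $N$ meet $W$ in at most $2kL$ distinct non-empty sets.

By duality, the statement "the value of this node is at most $z$" is a system of inequalities that is jointly linear in $z$, the dual variables, and the values of the children. By monotonicity, those values may be replaced by variables that bound them from above. The leaf values are linear in $\xi$. Collecting these systems over all nodes gives the required problem. ■

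## Appendix D: Proof of Theorem 3

(i) The upper bound is (5) with $k=1$. For the lower bound, let $\gamma>r$ and take $p$ from Lemma 2(ii). Fix $\omega$, and let $\xi_l\in[1,\infty)$ be the infimum of $p_l(h)/|\hat h(\omega)|$ over $h$ with $\hat h(\omega)\ne0$. By (3),
$$\gamma p_i(h)\ge|\hat h(\omega)|\sum_j|\hat m_{ij}(\omega)|\max_{l\in J_j}\xi_l.$$
Dividing by $|\hat h(\omega)|$ and taking the infimum gives $\varrho([\,|\hat m_{ij}(\omega)|\,])\le\gamma$.

(iii) Take the same $\gamma$ and $p$, and let $l_j$ maximize $p_l(\delta)$ over $J_j$. Suppose $2L\le Nd$. Unit weights on $(j,l_j,\{t\})$ for $-L\le t\le-1$ form a packing, since the cuts sum to $2L$. With $A^L_{ij}=\sum_{t=1}^L|m_{ij}(t)|$, we obtain
$$\gamma p_i(\delta)\ge\sum_jA^L_{ij}\max_{l\in J_j}p_l(\delta).$$
Thus $r\ge\varrho(A^L)$. For every $\epsilon>0$ and all large $L$, we have $A^L_{ij}\ge(1-\epsilon)\|m_{ij}\|_1$. Both assertions follow.

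(ii) A packing for $(d,N)$ is also a packing for $(Nd,1)$, so we may assume $N=1$. Write $\mathcal L_d$ for the packing operator.

In a packing on $W$, every interval $I\ne W$ contributes a cut. For each $j$, these intervals therefore have total weight at most $|W|d$. If $p\le C\nu$ and $f_j=a_{ij}*h$, Lemma 1 gives
$$0\le(\mathcal L_dp)_i(h)-(\mathcal L_0p)_i(h)\le C|W|d\sum_j\|f_j\|_1+2C\sum_j\sum_{t\notin W}|f_j(t)|.$$
For fixed $h$, the difference thus tends to zero with $d$, uniformly over $p\le C\nu$. By induction, $\mathcal L_d^k\nu\to\mathcal L_0^k\nu$ pointwise. Hence, for every $k\ge1$,
$$\limsup_{d\to0}r(d,1)^k\le\max_i(\mathcal L_0^k\nu)_i(\delta).\tag{10}$$

Fix $\gamma>r_{\rm slow}$. By continuity and compactness, there are $\epsilon>0$ and a finite set $\Xi$ of vectors $\xi\ge1$ with the following property. For each $\omega$, some $\xi^\omega\in\Xi$ satisfies
$$\sum_j\big(|\hat m_{ij}(\omega)|+2\epsilon\big)\max_{l\in J_j}\xi^\omega_l\le\gamma\xi_i^\omega\quad\text{for all }i.\tag{11}$$
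Choose $a'_{ij}$ supported in $[-L,0]$ with $\|a_{ij}-a'_{ij}\|_1\le\epsilon$.

We claim that for all $k$, $i$, and $h$ there is a finite family $B$ of sequences supported in $[-kL,0]$ such that
$$(\mathcal L_0^k\nu)_i(h)\le\sum_{b\in B}\|b*h\|_1,\qquad\sum_{b\in B}|\hat b(\omega)|\le\gamma^k\xi_i^\omega\quad\text{for all }\omega.$$
For $k=0$, take $B=\{\delta\}$. For the inductive step, put $p=\mathcal L_0^k\nu$ and let $l_j$ attain the maxima in (3). Then
$$(\mathcal L_0p)_i(h)\le\sum_j\big[p_{l_j}(a'_{ij}*h)+\epsilon\,p_{l_j}(h)\big].$$
Apply the claim to each term, and replace the resulting sequences $b$ by $b*a'_{ij}$ or by $\epsilon b$, respectively. Inequality (11) gives the bound on the transforms.

Finally, $|b(t)|\le\frac1{2\pi}\int_{-\pi}^\pi|\hat b|$. Taking $h=\delta$, we obtain
$$(\mathcal L_0^k\nu)_i(\delta)\le(kL+1)\,\gamma^k\max_{\xi\in\Xi}\xi_i.$$
Insert this in (10), take $k$th roots, and let $k\to\infty$ and then $\gamma\downarrow r_{\rm slow}$. ■

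## Appendix E: Proof of Theorem 4

Normalize $\mu=1$ and omit the channel indices. Constants $c,C>0$ depend only on $M$ and may change from line to line. Let $a_k$ be the $k$-fold convolution power of $a$, with $a_0=\delta$.

*Step 1: Convolution powers.* The estimates of this step are classical [17], [18], and we include their derivation. Since $\hat a=\overline{\hat m}$, Definition 7 gives
$$\hat a(\omega_0+y)=e^{\mathrm i\phi-\mathrm ivy+\varphi(y)},\qquad\varphi(y)=-\beta y^2+O(|y|^3).$$
Here $\phi$ and $v$ are real, $\varphi$ is $C^3$ near zero, $\operatorname{Re}\beta>0$, and $\operatorname{Im}\beta\ne0$. For $k\ge1$ put
$$\psi_k(s)=(4\pi\beta k)^{-1/2}e^{-s^2/(4\beta k)},\qquad b_k(t)=e^{\mathrm i(k\phi+\omega_0t)}\psi_k(t-vk).$$
We show that
$$|a_k(t)|\le\frac C{\sqrt k}\Big(1+\frac{|t-vk|}{\sqrt k}\Big)^{-3},\qquad\|a_k-2\operatorname{Re}b_k\|_1\to0.\tag{12}$$

Split the Fourier inversion integral for $a_k(t)$ by a smooth partition of unity. The part near $\omega_0$ is
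$$\frac{e^{\mathrm i(k\phi+\omega_0t)}}{2\pi}\int\chi(y)e^{k\varphi(y)}e^{\mathrm iy(t-vk)}\,dy,$$
where $\chi=1$ near zero and $\operatorname{Re}\varphi(y)\le-cy^2$ on the support of $\chi$. The part near $-\omega_0$ is its conjugate.

For $j\le3$, the $j$th derivative of $\chi e^{k\varphi}$ is bounded by $Ck^{j/2}e^{-cky^2}$. Integrating by parts zero or three times gives the first bound in (12) for these two parts. On the remaining part $|\hat a|\le1-c$, so it contributes at most $Ce^{-ck}(1+|t|)^{-3}$, which obeys the same bound.

The substitution $y=z/\sqrt k$ and dominated convergence give $\sqrt k\sup_t|a_k(t)-2\operatorname{Re}b_k(t)|\to0$. Since $b_k$ also obeys the first bound in (12), the second assertion follows.

*Step 2: Upper bound.* By (1), every packing satisfies
$$\sum_I\lambda(I)|1_I(s)-1_I(t)|\le(|t-s|+N)d.$$
With $t_k=\lfloor vk\rfloor$, write
$$(a_k*(1_If))(t)=1_I(t-t_k)(a_k*f)(t)+\sum_sa_k(t-s)\big[1_I(s)-1_I(t-t_k)\big]f(s).$$
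Take absolute values and sum over $t$ and $I$. This gives
$$\sum_I\lambda(I)\|a_k*(1_If)\|_1\le\|a_k*f\|_1+d\|f\|_1\sum_\tau(|\tau-t_k|+N)|a_k(\tau)|.$$
By (12), the last sum is at most $C(\sqrt k+N)$. So the seminorms $\nu_k(h)=\|a_k*h\|_1$ satisfy
$$\mathcal L\nu_k\le\nu_{k+1}+Cd(\sqrt k+N)\nu.$$

For $0<\epsilon\le1$, let $p=\sum_{k\ge0}e^{-\epsilon k}\nu_k$. Then $p\in\mathcal P$, $p\ge\nu$, and
$$\mathcal Lp\le e^\epsilon(p-\nu)+Cd\big(\epsilon^{-3/2}+N\epsilon^{-1}\big)\nu.$$
Take $\epsilon=C_1(d^{2/3}+Nd)$ with $C_1$ large. If $\epsilon\le1$, then $\mathcal Lp\le e^\epsilon p$, and Lemma 2(i) gives $\ln r\le\epsilon$. Otherwise use $r\le\|a\|_1$. This proves the upper bound in (6).

*Step 3: The gain from cutting a dispersed pulse.* Because $\operatorname{Im}\beta\ne0$,
$$\kappa\triangleq\int_{\mathbb R}|\psi_1|=\big(|\beta|/\operatorname{Re}\beta\big)^{1/2}>1.$$
Choose $S\ge1$ with $\kappa_1\triangleq\int_{-S}^S|\psi_1|>1$, and then $\zeta\in(0,1)$ with $\kappa_2\triangleq\kappa_1-2\kappa\zeta>1$. For an integer $w\ge1$, define
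$$\Phi(h)=|\hat h(\omega_0)|-\zeta\|h\|_1,\qquad E_k=\{t\in\mathbb Z:|t-vk|\le S\sqrt k\},\qquad I_t=[t,t+w-1].$$

We claim that there is an integer $R\ge1$, depending only on $M$, such that
$$\frac1w\sum_{t\in E_k}\Phi\big(1_{I_t}(a_k*h)\big)\ge\kappa_2\Phi(h)\tag{13}$$
whenever $w\ge R$, $k\ge R^2w^2$, and $h$ is supported in $I_0$.

Below, $o(1)$ refers to $R\to\infty$ and is uniform in such $w$, $k$, and $h$. For integers $|s|\le w$,
$$\sum_t|\psi_k(t+s-vk)-\psi_k(t-vk)|\le|s|\int|\psi_k'|\le C/R.\tag{14}$$
Put $f=a_k*h$ and $H=\hat h(\omega_0)$. By (12) and (14),
$$\|f-2\operatorname{Re}(Hb_k)\|_1\le o(1)\|h\|_1.\tag{15}$$
Each integer lies in at most $w$ of the intervals $I_t$, and $\|b_k\|_1\to\kappa$. Hence
$$\frac1w\sum_{t\in E_k}\|1_{I_t}f\|_1\le\|f\|_1\le2\kappa|H|+o(1)\|h\|_1.\tag{16}$$

Next, on $I_t$ replace $f(s)$ by $2\operatorname{Re}(Z_te^{\mathrm i\omega_0s})$, where $Z_t=He^{\mathrm ik\phi}\psi_k(t-vk)$. By (14) and (15), the $\ell_1$ errors, summed over $t$ and divided by $w$, are $o(1)\|h\|_1$. The replacement has transform
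$$wZ_t+\bar Z_t\sum_{s\in I_t}e^{-2\mathrm i\omega_0s}$$
at $\omega_0$, whose modulus is at least $(w-1/\sin\omega_0)|Z_t|$. Also $\sum_{t\in E_k}|\psi_k(t-vk)|\to\kappa_1$. Therefore
$$\frac1w\sum_{t\in E_k}\big|\widehat{1_{I_t}f}(\omega_0)\big|\ge\kappa_1|H|-o(1)\|h\|_1.\tag{17}$$
By (16) and (17), the left side of (13) is at least $\kappa_2|H|-o(1)\|h\|_1$. Fix $R$ so large that this $o(1)$ is at most $\kappa_2\zeta$. This proves (13).

*Step 4: Lower bound.* Let $w$ be the least integer $w\ge R$ for which
$$w^3\ge\frac2d\qquad\text{or}\qquad w^2\ge\frac{6SR}{Nd}.\tag{18}$$
Then $w^{-2}\ge c\min\{1,d^{2/3}+Nd\}$. Put $k_0=R^2w^2$. Let $s_k=0$ for $k\le k_0$, and $s_k=w^{-2}\sqrt{k_0/k}$ for $k>k_0$.

On a large interval $W$, give weight $1-s_k$ to $W$ and weight $s_k/w$ to each $I_t$ with $t\in E_k$. The load is at most one. Each cut is at most $2s_k/w\le2w^{-3}$. Since $|E_k|\le3S\sqrt k$, all cuts together are at most $2s_k|E_k|/w\le6SR/w^2$. By (18), this is a packing on $W$.

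Let $\gamma>r$, so that $\gamma>1$ by Theorem 3(i), and take $p$ from Lemma 2(ii). Let $B$ be the infimum of $p(h)/\Phi(h)$ over $h$ supported in $I_0$ with $\Phi(h)>0$. Then $1\le B<\infty$, because $p\ge\nu$ and $\Phi(\delta)>0$. By shift invariance, $p\ge B\Phi$ on every sequence supported in some $I_t$.

Take $h$ supported in $I_0$ with $\Phi(h)>0$. Use the packing above in $\gamma p\ge\mathcal Lp$, let $W$ increase to $\mathbb Z$ by Lemma 1, and apply (13). For every $k\ge1$,
$$\gamma\,p(a_{k-1}*h)\ge(1-s_k)\,p(a_k*h)+s_kB\kappa_2\Phi(h).$$

Since $\sum_ks_k=\infty$, the numbers $s_k\prod_{j<k}(1-s_j)$ are the probabilities of a positive integer random variable $X$. Iterating the last inequality gives $p(h)\ge B\kappa_2\Phi(h)\,\mathbb E\gamma^{-X}$. Divide by $\Phi(h)$, take the infimum over $h$, and apply Jensen's inequality:
$$1\ge\kappa_2\,\mathbb E\gamma^{-X}\ge\kappa_2\,\gamma^{-\mathbb EX}.$$

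For $k\ge2k_0$,
$$\Pr(X>k)\le e^{-(k-k_0)s_k}\le e^{-\frac12\sqrt{k/k_0}}.$$
Hence $\mathbb EX\le2k_0+\int_0^\infty e^{-\frac12\sqrt{x/k_0}}\,dx=10k_0$. Letting $\gamma\downarrow r$, we conclude that
$$\ln r\ge\frac{\ln\kappa_2}{10R^2w^2}\ge c\min\{1,\,d^{2/3}+Nd\}.$$
This is the lower bound in (6). ■
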